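# Exact Projection onto the Perfect Phylogeny Model in Sublinear Amortized Time per Prune-and-Regraft Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that infer an evolutionary tree from mutation frequencies score each candidate tree by projecting the data onto its perfect phylogeny model. For a tree with $q$ nodes, Jia, Ray, Safavi and Bento compute the least-squares projection exactly in $O(q^2)$ arithmetic steps per sample. We show that, during a search, the exact score of a tree costs much less than reading the tree. In the same units, we score all $\Theta(q^2)$ trees within one prune-and-regraft move of a given tree in $O(q^2\log^4 q)$ steps in total. Along an arbitrary sequence of moves, we maintain the score in $\tilde O(q^{4/5})$ amortized steps per move, after $\tilde O(q^{7/5})$ preprocessing. For trees of bounded depth we reach $\tilde O(\sqrt q)$ amortized steps per move. With $O(q^{3/2-\varepsilon})$ preprocessing, the exponent $1/2$ cannot be lowered unless the online matrix–vector conjecture fails in this model of computation.

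## 1 Introduction

Under the perfect phylogeny model (PPM), each position of a genome mutates at most once and no mutation is lost. The history of a population is then a rooted tree $T$ with $q$ nodes. Each node stands for a mutation, and for the mutant that first acquired it.

Suppose that we have $p$ samples. Let $M_{v,s}$ be the share of mutant $v$ in sample $s$, and let $F_{v,s}$ be the share of genomes in $s$ that carry mutation $v$. Then $F=UM$, where $U_{v,w}=1$ if $v=w$ or $v$ is an ancestor of $w$, and $U_{v,w}=0$ otherwise. Given measured frequencies $\hat F\in\mathbb R^{q\times p}$, the cost of $T$ is the Frobenius distance

$$
\mathcal C(T)=\min\{\|\hat F-UM\| : M\ge 0,\ M^\top\mathbf 1=\mathbf 1\}. \tag{1}
$$

Finding a tree of least cost is NP-hard [2], so inference programs evaluate (1) on as many trees as they can afford. Jia et al. [1] solved (1) exactly in $O(q^2p)$ steps, used this to enumerate all trees with up to 11 nodes, and asked whether linear time is possible.

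Larger trees are searched locally. A *subtree prune-and-regraft* (SPR) move picks a non-root node $v$ and a node $u$ outside the subtree of $v$, and makes $u$ the parent of $v$. Every tree has $\Theta(q^2)$ SPR neighbors. Even a linear-time projection would therefore spend $\Theta(q^3p)$ steps on one round of steepest descent. This paper asks: *must a search pay for a full projection at every tree that it scores?* The obstacle is that the projection is global. Moving one leaf can change $\Theta(q)$ entries of the optimal $M$, including which of them vanish.

**Contributions:** Counting exact arithmetic steps per sample, we prove the following.

1. The costs of all SPR neighbors of any tree can be computed in $O(q^2\log^4q)$ steps (Theorem 3.10). This is $O(\log^4 q)$ per tree, which is optimal up to the logarithms.
2. The cost can be maintained along any sequence of SPR moves in $\tilde O(q^{4/5})$ amortized steps per move, after $\tilde O(q^{7/5})$ preprocessing (Theorem 4.3).
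3. If all trees in the sequence have depth at most $h$, then $\tilde O(h^2\sqrt q)$ amortized steps per move suffice (Theorem 4.4). Under the online matrix–vector conjecture, and with $O(q^{3/2-\varepsilon})$ preprocessing, the exponent $1/2$ is optimal already at depth three (Theorem 5.1).

Throughout, $\tilde O$ hides a fixed power of $\log q$.

## 2 Related work

The projection of [1] is a subroutine of the tree searches Pairtree [3] and Orchard [4]. Schmidt, Qi, Raphael and El-Kebir [5] give a dual dynamic program that speeds it up and handles other convex losses. For related regression problems on a single tree, passing piecewise linear messages takes $O(q\log q)$ time [6, 7]. Any method that starts afresh on each tree needs $\Omega(q)$ steps per tree. The statistical behavior of (1) on a known tree is studied in [8, 9].The closest work to ours is that of Schmidt and Raphael [10]. For the $\ell_1$ loss, they reuse the tables of a dynamic program after an SPR move, at a cost that grows with the depth of the tree. For the gene duplication objective, Bansal et al. [11] score a whole SPR neighborhood faster than one tree at a time. We know of no earlier bound for (1) that is sublinear per tree on trees of arbitrary shape.

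We take the dual formulation, the monotone solution path and the elimination of nodes from [1]. Splitting a dynamic tree into clusters goes back to Frederickson [12], and we use the top trees of Alstrup et al. [13]. We also use Megiddo's parametric search [14]. Our simultaneous binary search is in the spirit of selection from several sorted lists [15]. The sign patterns in our tables behave like the strongly separated families of Leclerc and Zelevinsky [16]. The main new ingredients are Lemmas 3.5, 3.8 and 4.2.

## 3 Main results

This section develops the algorithm that scores a whole neighborhood. All proofs are in the Appendix.

A *step* is an exact arithmetic operation, a comparison or a memory access. Our algorithms are deterministic and return $\mathcal C(T)^2$. This quantity is a sum over samples, so we take $p=1$. For general $p$, all bounds are multiplied by $p$. Let $r$ be the root of $T$, and let $\bar v$ be the parent of $v$.

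**Lemma 3.1 (Equivalent formulation).** *We have $\mathcal C(T)^2=(1-\hat F_r)^2-2\min_{y\ge0}\Phi(y)$, where*

$$
\Phi(y)=y_r+\sum_{v\ne r}\Big[\tfrac12(y_v-y_{\bar v})^2+\hat F_v\,(y_v-y_{\bar v})\Big]. \tag{2}
$$

This is the dual problem of [1] in other variables. In these variables, a move changes only one term.

We attach an extra leaf $o$ to $r$, and replace the term $y_r$ by $\frac12(y_o-y_r)^2+y_r$. The minimum does not change. Now every term belongs to an edge $uv$, and equals $\frac12(y_u-y_v)^2$ plus a linear function of $y_u$ and $y_v$. The tree can thus be hung from any node.

### 3.1 Useful observations

**Definition 3.2.** A *piece* $P$ is a nonempty connected set of edges with one or two distinguished nodes, its *ports*. The ports include every node of $P$ that meets an edge outside $P$. The other nodes of $P$ are *inner*.

For port values $x\ge0$, let $\Phi_P(x)$ be the minimum of the sum of the terms of $P$ over nonnegative inner values. Let $y(x)$ be the unique minimizer, extended by $x$ at the ports.

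A *labeling* is a set $S$ of nodes called *free*, the others being *fixed*. Let $Q_{P,S}(x)$ be the minimum of the same sum when free inner values range over $\mathbb R$ and fixed inner values are $0$. A labeling is *correct* for a vector $y$ if the partial derivative of the objective vanishes at each free node, and $y$ vanishes at each fixed node.

The function $Q_{P,S}$ is a convex quadratic polynomial in at most two variables. If $S$ is correct for $y(x)$, then $Q_{P,S}$ and $\Phi_P$ have the same value and gradient at $x$.

The quadratic of a union of two labeled pieces takes $O(1)$ steps to compute. We add the two quadratics and *eliminate* each node that ceases to be a port, by minimizing over it if it is free and setting it to $0$ if it is fixed.

**Lemma 3.3 (Maximum principle).** *Let $\delta=y(x')-y(x)$. Every connected component of $\{\delta>0\}$, and of $\{\delta<0\}$, contains a port. In particular, $y(x)$ is nondecreasing in $x$. This remains true if a convex quadratic in one inner value is added to the objective.*

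**Lemma 3.4 (Gradients).** *Let $P$ have ports $u,v$, and let $f$ be $\Phi_P$ or some $Q_{P,S}$. For any $x,x'\ge0$, with $\delta=x'-x$, there are $\alpha,\beta,\gamma\ge0$ such that $\alpha+\gamma>0$, $\beta+\gamma>0$, and*

$$
\begin{aligned}
\partial_uf(x')-\partial_uf(x)&=\alpha\delta_u+\gamma(\delta_u-\delta_v),\\
\partial_vf(x')-\partial_vf(x)&=\beta\delta_v+\gamma(\delta_v-\delta_u).
\end{aligned}\tag{3}
$$

Now hang the tree, or a subtree of it, from a node $\rho$. Partition its edges into pieces, so that $\rho$ is a port of every piece containing it. The port of $P$ closest to $\rho$ is its *top*, and the other port, if any, is its *bottom*. Let $y^*\ge0$ be a minimizer in one of two problems:

- **(A)** the value $y_\rho\ge 0$ is prescribed;
- **(B)** the objective is $\Phi(y)+\eta y_\rho$ on the whole tree, for a sufficiently small $\eta>0$.

The number $\eta$ only breaks ties, and no algorithm uses its value. A *model* of $P$ is a differentiable convex function of its port values that has the same gradient as $\Phi_P$ at $y^*$. If $P$ has two ports, the model must also satisfy the conclusion of Lemma 3.4.

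**Lemma 3.5 (One comparison).** *Suppose that every piece has a model, that at least one one-port piece $P$ carries a guess $g_P\ge0$, and that every two-port piece has such a guess somewhere below it. Then one bottom-up pass finds a piece $P$ with a guess, and certifies one of the inequalities*

$$
y^*_{\mathrm{top}(P)}\ge g_P,\qquad y^*_{\mathrm{top}(P)}\le g_P .
$$

*For each one-port piece, the pass evaluates one derivative, at the guess if there is one. For each two-port piece, it solves one equation $\partial_uf(x,z)=\mathrm{const}$ for the top value $z\ge 0$, where $u$ is the bottom, and evaluates one derivative.*

We cannot choose which piece we learn about. This does not matter if every guess is the median of a binary search, since one of the searches then advances.

### 3.2 The algorithm

A top tree [13] is a binary hierarchy of pieces, of height $O(\log q)$, that can be built in $O(q\log q)$ steps. Its root is the whole tree, with one or two prescribed ports, and its leaves are the edges. Every other member is the union of its two children, which share exactly one node. The ports of a member are its nodes that are prescribed or that meet an outside edge. In this section we also regard both ends of a single edge as ports.

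For a member $P$ with a port $u$, the *branch* $P^u$ consists of $P$ and all edges beyond its other port, if it has one. The only port of $P^u$ is $u$. A branch can have $\Theta(q)$ breakpoints even when $P$ is small, so we store only those caused by $P$ itself.

**Definition 3.6.** Let $y(x)$ be the minimizer on $P^u$. The *threshold* of a node $v\neq u$ of $P$ is

$$
\theta_v=\max\{x\ge0:y_v(x)=0\},
$$

or $-\infty$ if this set is empty. The *list* of $(P,u)$ stores:

- these nodes, sorted by threshold;
- the quadratic $Q_{P,S_j}$ for each $j$, where $S_j$ is the set of the first $j$ nodes;
- the derivative $\Phi'_{P^u}(x)$, and the value of $y(x)$ at the other port, at $x=0$ and at each finite threshold.

No threshold is $+\infty$, since for large $x$ the unconstrained minimizer is $x\mathbf 1$ plus a constant vector, and so is positive. By Lemma 3.3 and continuity, $S_j$ is correct for all $x\ge0$ between the $j$th and the $(j+1)$st threshold, inclusive. It labels the other port as well as the inner nodes.

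**Algorithm 1** (input: a node $\rho$, and $m$ pieces hung from $\rho$, each with the list for its top)

1. Declare every piece unresolved. An unresolved piece is *active* if all pieces above it are resolved.
2. While some piece is unresolved:
   - If $y^*_{\mathrm{top}(P)}$ is known to lie between consecutive thresholds of an active piece $P$, resolve $P$ by reading its labeling and quadratic.
   - Otherwise, treat the branch of each active piece as a single one-port piece, whose guess is the median of the remaining finite thresholds. Collapse each fully resolved branch into one quadratic. Apply Lemma 3.5, and discard half of the remaining thresholds of the piece that it returns.
3. Eliminate all ports except $\rho$, and return the resulting quadratic $Q(y_\rho)$.

**Lemma 3.7.** *Algorithm 1 takes $O(m^2\log q)$ steps. In problem (A) it yields the minimum, its derivative in $y_\rho$, and $y^*$ at all ports. In problem (B), $\min_{x\ge0}Q(x)=\min_{y\ge0}\Phi(y)$.*

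The lists are themselves built by calling Algorithm 1 on lists that are already complete.

**Lemma 3.8.** *All lists of a top tree can be computed in $O(q\log^4q)$ steps and $O(q\log q)$ memory.*

**Theorem 3.9 (Placement).** *Let $T_1,T_2$ be rooted trees with $q$ nodes in total. After $O(q\log^4q)$ preprocessing steps, the cost of the tree obtained by hanging $T_2$ from any given node of $T_1$ can be computed in $O(\log^3q)$ steps.*

**Theorem 3.10 (Neighborhood).** *For every $T$ and $\hat F$, the costs of all SPR neighbors of $T$ can be computed in $O(q^2\log^4q)$ steps, with $O(q\log q)$ working memory.*

## 4 Following a sequence of moves

A list assumes that the tree beyond the bottom of its piece is unchanged. Once moves accumulate, both ports of a piece can take new values. We then need a two-parameter version of the solution path, which turns out to have only quadratically many regimes.

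**Lemma 4.1 (Tables).** *A piece $P$ with $b$ edges can be preprocessed in $\tilde O(b^2)$ steps into a table with the following properties. Given port values $x\ge 0$, it uses $O(\log b)$ sign tests of affine functions of $x$ to return*

- *a quadratic $Q_x=Q_{P,S}$, with $S$ correct for $y(x)$, and*
- *a nonnegative integer $\mathrm{rank}(x)=O(b^2)$.*

*If $x\le x'$, then $\mathrm{rank}(x)\le\mathrm{rank}(x')$, with equality only if $Q_x=Q_{x'}$.*

For a one-port piece, Lemma 3.8 gives a table in only $\tilde O(b)$ steps. The rank is the number of thresholds that are at most $x$.

Next we put tables in series. A *chain* is a sequence of *stages*, each a piece with a table, listed from bottom to top. A one-port stage is attached to the current node. A two-port stage has the current node as its bottom, and its top becomes the current node. We also attach a convex quadratic to the first node, to represent what lies below the chain.

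Prescribe the value $x\ge 0$ at the last node, and let $G(x)$ be the minimum. At the minimizer, let $R(x)$ be the sum of the ranks of the stages, plus the number of two-port stages whose bottom value is positive. Let $G_x$ be the quadratic obtained by adding the attached quadratic and those of the stages, and then eliminating the bottoms, with the positive ones free. We call $(R(x),G_x)$ the *answer at $x$*.

The quadratic $G_x$ has the value and derivative of $G$ at $x$. By Lemmas 3.3 and 4.1, $R$ is nondecreasing, is at most $q^{O(1)}$, and determines $G_x$. Put $\tau_j=\inf\{x>0:R(x)\ge j\}\in[0,\infty]$.

**Lemma 4.2 (Chains).** *Let $k=\lceil q^{1/5}\rceil$. For a chain with $m\le q$ stages, each of the following takes $\tilde O(km)$ steps, and $\tilde O(1)$ steps if $m=1$:*

1. *computing the answer at a given $x$;*
2. *computing $\tau_j$ for a given $j$;*
3. *computing the answer at a hidden $x^*\ge0$, using $\tilde O(1)$ three-way comparisons with $x^*$.*

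Our data structure cuts the tree into $\tilde O(k^3)$ pieces of at most $k^2$ edges, each with a table. It also keeps one-port tables for branches of at most $q/k$ edges. What remains forms $O(k)$ chains, whose binary searches are coordinated by Lemma 3.5. Updating either kind of table, and running the searches, each cost $\tilde O(k^4)$ per move.

**Theorem 4.3 (Any sequence).** *The cost $\mathcal C(T)^2$ can be reported after each of $N$ SPR moves, given online, in $\tilde O(q^{7/5}+Nq^{4/5})$ steps in total.*

**Theorem 4.4 (Shallow trees).** *If all trees in the sequence have depth at most $h$, then $\tilde O(q+Nh^2\sqrt q)$ steps suffice.*

## 5 A lower bound

The polylogarithmic bound of Section 3 is unlikely to extend to arbitrary sequences. In the *online matrix–vector problem*, we receive an $n\times n$ Boolean matrix and then $n$ Boolean vectors. Each product must be output before the next vector arrives. The conjecture of Henzinger et al. [17] is that no algorithm does this in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$.

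**Theorem 5.1.** *Let $0<\varepsilon\le1/2$. Suppose that a data structure reports $\mathcal C(T)^2$ within additive error $q^{-6}$ after each of $N$ SPR moves, in $O(q^{3/2-\varepsilon}+Nq^{1/2-\varepsilon})$ steps in total. Then the online matrix–vector problem can be solved in $O(n^{3-2\varepsilon})$ steps. This holds even if the data structure only handles $p=1$, trees of depth at most three, and rational frequencies in $[0,1]$ with $O(\log q)$ bits.*

The conjecture is usually stated for the word RAM. The reduction works both there and in our arithmetic model. It matches Theorem 4.4 at bounded depth when the conjecture is assumed in the arithmetic model.

## 6 Conclusions and future work

A search under the PPM does not need a full projection for every tree. A whole SPR neighborhood can be scored exactly in polylogarithmic time per tree, and an arbitrary walk in sublinear amortized time per move. Positive weights on the squared errors only change the coefficients of the squares in (2), so all our upper bounds also hold for weighted least squares.

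For trees of unbounded depth, we have not closed the gap between the exponents $1/2$ and $4/5$. Our bounds count exact arithmetic operations, and we make no claim about numerical stability or speed in practice. Extending the results to the $\ell_1$ and binomial losses is another natural problem.

# Appendix

We repeatedly use the optimality conditions for minimizing over nonnegative values. At every node whose value is not prescribed, the partial derivative of the objective is nonnegative, and it is zero if the value is positive.

## A Proofs of Lemma 3.1 and of the observations in Section 3.1

**Proof of Lemma 3.1.** The constraints in (1) say that $F_r=1$ and that $M_v=F_v-\sum_{w:\bar w=v}F_w\ge0$ for all $v$. Leaving out the constant error at the root, and using multipliers $y\ge0$, the Lagrangian of half the squared objective is

$$
\tfrac12\sum_{v\ne r}(F_v-\hat F_v)^2-y_r-\sum_{v\ne r}F_v(y_v-y_{\bar v}).
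$$

It is minimized at

$$
F_v=\hat F_v+y_v-y_{\bar v}, \tag{4}
$$

where it equals $-\Phi(y)$. The claim follows from strong duality for feasible convex quadratic programs. The minimum of $\Phi$ is attained, because $\Phi(y)\ge y_r+\sum_{v\ne r}[\frac14(y_v-y_{\bar v})^2-\hat F_v^2]$. ∎

**Proof of Lemma 3.3.** Suppose that a component $D$ of $\{\delta>0\}$ contains no port. At each $v\in D$ we have $y_v(x')>0$. So the partial derivative at $v$ is zero at $y(x')$ and nonnegative at $y(x)$. Subtracting gives $\sum_{w\sim v}(\delta_v-\delta_w)\le0$. An added convex quadratic contributes a nonnegative multiple of $\delta_v$ to the difference, so this inequality holds in that case too.

Sum over $v\in D$. Edges inside $D$ cancel. Every edge leaving $D$ contributes a positive amount, and there is at least one such edge. This is a contradiction. For $\{\delta<0\}$, exchange $x$ and $x'$. ∎

**Proof of Lemma 3.4.** The Hessian of $Q_{P,S}$ arises from the Laplacian of $P$ by deleting the rows and columns of the fixed nodes and taking a Schur complement. Both operations preserve nonpositive off-diagonal entries and nonnegative row sums. So the Hessian has the form

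$$
\begin{pmatrix}\alpha+\gamma&-\gamma\\-\gamma&\beta+\gamma\end{pmatrix},\qquad \alpha,\beta,\gamma\ge0 .
$$

Its diagonal is positive, since the Laplacian form is positive on any vector that is $1$ at one port and $0$ at the other. This proves (3) for $Q_{P,S}$.

The segment from $x$ to $x'$ splits into finitely many intervals, on each of which one labeling is correct. Adding (3) over these intervals proves the claim for $\Phi_P$. ∎

**Proof of Lemma 3.5.** Consider a set of pieces with a common top $u$. Let $I^*$ be the sum of their derivatives in $y_u$ at $y^*$. A *bracket* for this set consists of numbers $0\le x^-\le x^+$ and $I$, and two pieces $P^-,P^+$ with guesses, such that

$$
\begin{aligned}
y^*_u\ge x^-&\ \Rightarrow\ y^*_{\mathrm{top}(P^-)}\ge g_{P^-}, &\qquad y^*_u\le x^-&\ \Rightarrow\ I^*\le I,\\
y^*_u\le x^+&\ \Rightarrow\ y^*_{\mathrm{top}(P^+)}\le g_{P^+}, &\qquad y^*_u\ge x^+&\ \Rightarrow\ I^*\ge I.
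\end{aligned}\tag{5}
$$

We are done as soon as we certify $y_u^*\ge x^-$ or $y^*_u\le x^+$ for some bracket. We build brackets from the bottom up.

*A piece $P$ with a guess and model $f$.* Take $x^-=x^+=g_P$, $I=f'(g_P)$ and $P^\pm=P$.

*Several brackets at one node.* Take the least $x^-$ with its $P^-$, the greatest $x^+$ with its $P^+$, and the sum of the values $I$.

*A one-port piece without a guess.* Add $f'(x^-)$ to the value $I$ of the bracket at its top.

In all three cases (5) is immediate, since $f'$ is nondecreasing.

*A two-port piece.* Let it have model $f$, bottom $u$ and top $v$. We already have a bracket for all the pieces with top $u$. Optimality at $u$ says that

$$
\partial_uf(y^*_u,y^*_v)+I^*\ge0,\quad\text{with equality if } y^*_u>0. \tag{6}
$$

Look for $z\ge0$ with $\partial_uf(x^-,z)+I=0$. If there is none, this expression has the same sign for all $z\ge0$, including $z=y^*_v$.

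- If the sign is negative, then $y^*_u<x^-$ would make the left side of (6) negative. So $y^*_u\ge x^-$.
- If the sign is positive, then $y^*_u>x^+$ would make it positive while $y^*_u>0$. So $y^*_u\le x^+$.

In either case we are done.

Now suppose that $z$ exists. Put $\delta_u=y^*_u-x^-$, $\delta_v=y^*_v-z$ and $d=x^+-x^-$. By (3), the left side of (6) equals

$$
\alpha\delta_u+\gamma(\delta_u-\delta_v)+(I^*-I).
$$

If $\delta_u<\min(\delta_v,0)$, this is negative. If $\delta_u>\max(\delta_v,d)$, it is positive and $y^*_u>0$. Both contradict (6), so

$$
\min(\delta_v,0)\le\delta_u\le\max(\delta_v,d). \tag{7}
$$

Let $J=\partial_vf(x^-,z)$. The true derivative $J^*$ of the piece in $y_v$ satisfies $J^*-J=\beta\delta_v+\gamma(\delta_v-\delta_u)$. By (7):

- $\delta_v\ge0$ gives $\delta_u\ge0$;
- $\delta_v\le d$ gives $\delta_u\le d$;
- $\delta_v\le0$ gives $\delta_u\ge\delta_v$, and hence $J^*\le J$;
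- $\delta_v\ge d$ gives $\delta_u\le\delta_v$, and hence $J^*\ge J$.

So $(z,z+d,J,P^-,P^+)$ is a bracket for this piece at $v$.

*The root.* If the pass reaches $\rho$, it has a bracket for all the pieces there. In problem (A), $y^*_\rho$ is known, and it satisfies $y^*_\rho\ge x^-$ or $y^*_\rho\le x^+$. In problem (B), we have $I^*+\eta\ge0$, with equality if $y^*_\rho>0$. If $I<0$ and $\eta<-I$, then (5) forces $y^*_\rho\ge x^-$. If $I\ge0$, it forces $y^*_\rho\le x^+$. ∎

## B Proofs for the algorithm in Section 3.2

**Proof of Lemma 3.7.** On each branch, $y^*$ is the minimizer for its own value at the top. Hence the labeling read for a resolved piece is correct for $y^*$, and its quadratic is a model. The same holds for a collapsed branch.

The model of an active branch is its true function $\Phi_{P^u}$. Lemma 3.5 needs only its derivative at the guess, which the list stores. Every resolved piece that is not collapsed has an active piece below it. So Lemma 3.5 applies, and a pass costs $O(m)$ steps. Each pass halves one of $m$ binary searches, so there are $O(m\log q)$ passes.

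At the end, every node other than $\rho$ has a correct label. So $Q$ has the value and the $y_\rho$-derivative of the sum of all edge terms at $y^*$. In problem (A), back substitution gives the port values.

In problem (B), the run is finite and does not depend on $\eta$, so it is valid for all small $\eta>0$. By convexity, $y^*_\rho$ minimizes $Q(x)+\eta x$ over $x\ge0$. Therefore

$$
\min_{x\ge0}\,\big(Q(x)+\eta x\big)=\min_{y\ge0}\,\big(\Phi(y)+\eta y_\rho\big).
$$

Let $\eta\downarrow0$. ∎

**Proof of Lemma 3.8.** The siblings of $P$ and of its ancestors in the top tree partition the edges outside $P$. Each sibling lies entirely beyond one port of $P$. So the edges beyond a port form $O(\log q)$ members of the top tree, and Algorithm 1 solves problem (A) on them in $O(\log^3q)$ steps.

Process the pairs $(P,u)$ by increasing size of $P^u$, breaking ties by the size of $P$. Every list used below is then already complete.

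*Single edges.* Let $P$ be the edge $uw$. One call to Algorithm 1 gives the derivative $I$ of the part beyond $w$ at $y_w=0$. We have $y_w(x)=0$ exactly when $I$ plus the $y_w$-derivative of the edge term at $(x,0)$ is nonnegative. This is a linear inequality in $x$, which gives $\theta_w$.

If $\theta_w$ is finite, then $y_w=0$ at both $x=0$ and $x=\theta_w$, and the stored values are explicit. Otherwise $w$ is always free, and Algorithm 1, with $P$ resolved from the start, gives the values at $x=0$.

*Thresholds of a union.* Let $P$ have children $A$ and $B$, with $u$ in $A$, and let $w$ be their common node. If $w=u$, then $P^u$ is the union of $A^u$ and $B^u$, and all thresholds are inherited.

If $w\ne u$, then $A$ has ports $u,w$ and $A^u=P^u$. So the thresholds in $A$ are inherited. On $B^w$, the minimizer $y(x)$ is the one for the port value $y_w(x)$. Hence a threshold $\theta$ of $(B,w)$ becomes

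$$
\psi(\theta)=\max\{x\ge0:y_w(x)\le\theta\},
$$

which is $-\infty$ if $y_w(0)>\theta$.

Otherwise, binary search among the values of $y_w$ stored for $(A,u)$ finds two consecutive stored points, with $y_w\le\theta$ at the first and $y_w>\theta$ at the second. The second may be $+\infty$. One labeling $S$ of $A$ is correct between them. At $x=\psi(\theta)$ we have $y_w=\theta$. The partial derivative at $w$ vanishes there, by continuity from the right. Thus

$$
\partial_wQ_{A,S}(x,\theta)+I=0,
$$

where $I$ is the derivative at $\theta$ of the part beyond $w$, obtained from Algorithm 1.

This equation is affine in $x$, and its coefficient of $x$ is nonzero. If it were zero, the optimality condition at $w$, which determines $y_w$ uniquely by Lemma 3.4, would not involve $x$ between the two points. But $y_w$ is not constant there. So the equation gives $\psi(\theta)$.

*The remaining entries.* Since $\psi$ is nondecreasing, we can merge the two lists without changing the order within either. Each prefix of the merged list is then a union of two prefixes, and its quadratic takes $O(1)$ steps. The stored derivatives and port values come from Algorithm 1, applied to $A$, $B$ and the members beyond the other port of $P$.

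The lists have $O(q\log q)$ entries in total, and each entry takes $O(\log^3q)$ steps. ∎

**Proof of Theorem 3.9.** Compute all lists for $T_1$, including its edge $or$. Add to $T_2$ the edge from its root to its future parent. The result is a one-port piece whose terms do not depend on which node that parent is. Compute its list by Lemma 3.8.

Given a node $u$ of $T_1$, choose an edge $e$ at $u$. Then $e$, together with the siblings of $e$ and of its ancestors, partitions $T_1$ into $O(\log q)$ pieces. Each of these that contains $u$ has $u$ as a port. Hang them from $\rho=u$, and attach the piece of $T_2$ at $u$. All the branches point away from $u$, so the attachment does not affect their lists. Apply Lemma 3.7 to problem (B), and then Lemma 3.1. ∎

**Proof of Theorem 3.10.** For each $v\ne r$, let $T_2$ be the subtree of $v$ and let $T_1$ be the rest. Apply Theorem 3.9 and query every node of $T_1$. ∎

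## C Proofs for Section 4

We use parametric search [14] in the following form. Suppose that a $t$-step algorithm reads a real input only through the signs of affine functions. It can then be run on a hidden input, by comparing that input with the root of each such function.

Suppose also that the algorithm returns the affine piece, at its input, of a continuous monotone function $\phi$. Replying to each comparison according to the sign of $\phi$ at the root leads to an interval on which $\phi$ is affine. In $O(t^2)$ steps, this finds either end of $\{\phi=0\}$, or shows that $\phi$ has constant sign. If $\phi$ and the tests depend affinely on further inputs, then so do the tests of the new algorithm.

In particular, a table lets us minimize over one port, or solve the equation in Lemma 3.5, in $\tilde O(1)$ steps.

**Proof of Lemma 4.1.** A one-port piece is treated as ignoring a second port value.

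*Cells.* The minimizer defining $Q_{P,S}$ is affine in $x$. By the optimality conditions, the set $K_S$ of points $x\ge0$ at which it equals $y(x)$ is a closed convex polygon, possibly unbounded. Call $K_S$ a *cell* if it has nonempty interior.

The cells cover the quadrant. Two cells with overlapping interiors have the same affine minimizer, and so coincide. In the interior of a cell $K$, the set $S(K)$ of positive inner nodes is constant, and $K=K_{S(K)}$. Write $Q_K=Q_{P,S(K)}$.

*Counting.* With one port, the sets $S(K)$ are nested. With two ports, order the inner nodes by the point at which they attach to the path between the ports, breaking ties arbitrarily.

Take $v_1,v_2,v_3$ in this order. Suppose that the positive nodes among them are $\{v_1,v_3\}$ at $x$ and $\{v_2\}$ at $x'$. Let $\delta=y(x')-y(x)$. By Lemma 3.3, $\delta>0$ on the path from $v_2$ to one port, and $\delta<0$ on the paths from $v_1$ and $v_3$ to the other port. But the attachment point of $v_2$ lies on the first path and on one of the other two. This is a contradiction.

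So the sets $S(K)$ shatter no triple. By Sauer's lemma [18], there are at most $1+b+\binom b2$ cells. The graph of cells that share a segment is planar, so the cells have $O(b^2)$ adjacencies and $O(b^2)$ sides.

*Construction.* Work upward in a top tree of $P$ with the ports of $P$ prescribed. Single edges are immediate. Consider a member whose children $A$ and $B$ already have tables.

Given $x$, minimize over the common node by parametric search, unless that node is a port. This gives its label, and cells $K_A,K_B$ containing the port values of the children. Together they define a labeling $S$ that is correct at $x$. In $O(1)$ further steps we obtain its quadratic, and the port values of the children as affine functions of $x$.

The polygon $K_S$ is the intersection of the affine preimages of $K_A$ and $K_B$ with $O(1)$ half-planes. Hence binary search on $K_A$ and $K_B$ finds, in $O(\log b)$ steps, where a ray leaves $K_S$ and the $O(1)$ constraints that are tight there. So the boundary of $K_S$ can be traced in $O(\log b)$ steps per side.

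All tests are affine in $x$. We may therefore use a symbolic point $x_0+\epsilon d+\epsilon^2d'$, with $d,d'$ independent and $\epsilon\downarrow0$, and then $K_S$ is a cell. Start at $(\epsilon,\epsilon^2)$. Walk along each side, not on an axis, of each cell found. At the current point, take $d$ along the side and $d'$ outward to find the neighbor, and advance to the end of the shared segment. A neighbor seen earlier is recognized by looking up its side on this line in a dictionary.

This costs $\tilde O(1)$ per side and per adjacency. Finally, build a point location structure [19]. For $n$ segments it takes $O(n\log n)$ steps, and answers a query with $O(\log n)$ affine tests. The squared sizes of the members of the top tree sum to $O(b^2\log b)$, so the total is $\tilde O(b^2)$.

*Ranks.* Let $K(x)$ be a cell that contains $x+(\epsilon,\epsilon)$ for all small $\epsilon>0$, and put $Q_x=Q_{K(x)}$. Suppose that $x\le x'$. The cell $K(x')$ has an interior point that exceeds $x'$ in both coordinates, while $K(x)$ has interior points arbitrarily close to $x$. So Lemma 3.3 gives $S(K(x))\subseteq S(K(x'))$.

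Hence $Q_x-Q_{x'}$ is nonnegative on $\mathbb R^2$. For a nonnegative quadratic, the constant term plus the trace of the Hessian is nonnegative, and is zero only for the zero polynomial. So we may rank each cell by the position of $Q_K(0)+\operatorname{tr}\nabla^2Q_K$ among the distinct such values, in decreasing order. ∎

**Proof of Lemma 4.2.** We use induction on the least $d$ with $m\le k^d$. Since $d\le5$, the logarithmic factors remain a fixed power.

We first construct a *slow search*, which computes the answer at a hidden $x^*$ within the stated time, but may use many comparisons. It has one additional property:

> (∗) Whenever it compares $x^*$ with a number $x$ that is itself consistent with all previous replies, it knows $R(x)$.

*One stage.* The answer at a given $x$ is found in $\tilde O(1)$ steps by a table lookup, preceded by a minimization over the bottom if there is one. This reads $x$ only through affine tests. Run it on the hidden input, and evaluate $R$ directly at every number compared.

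*Several stages.* Split the chain into at most $k$ groups of at most $k^{d-1}$ consecutive stages. Treat the groups from bottom to top, attaching to each the quadratic returned for the previous one.

Inductively, that quadratic has the right derivative at the solution for $x^*$. Replacing the earlier groups by it therefore preserves the optimality conditions, and hence the unique solution for $x^*$. Call the result the *current chain*.

Apply part 3 to the current group. Its hidden value is $\xi^*$, the value of the solution for $x^*$ at the top of the group. The answer for the whole chain is the sum of the values $R$ returned for the groups, together with the last quadratic.

It remains to answer the questions "$\xi^*\le\xi$?" and "$\xi^*\ge\xi$?" for $\xi\ge0$. Part 1 gives the group's answer at $\xi$, and so its derivative $I$. We carry each question upward through the remaining stages of the current chain.

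At a one-port stage, add its derivative at $\xi$ to $I$. At a two-port stage $P$ with bottom $u$ and top $v$, put

$$
\phi(z)=\partial_u\Phi_P(\xi,z)+I.
$$

By Lemma 3.4, $\phi$ is nonincreasing, and the total derivative at $u$ is strictly increasing in $y_u$. So, when $y_v=z$, the optimal $y_u$ is at most $\xi$ exactly when $\phi(z)\ge0$. If $\xi>0$, it is at least $\xi$ exactly when $\phi(z)\le0$. If $\xi=0$, it is always at least $\xi$.

Thus the question either has the same reply for all $z\ge0$, or is equivalent to the same question about $y_v$ and a number $z_0$ with $\phi(z_0)=0$. In the second case, $y_v=z_0$ gives $y_u=\xi$. We continue with $z_0$ in place of $\xi$, and $\partial_v\Phi_P(\xi,z_0)$ in place of $I$.

After $\tilde O(m)$ steps, the question is either answered or has become a comparison of $x^*$ with some $x$. In the latter case we know the solution of the current chain for $x$ at all ports from the top of the group upward. So we know all its contributions to $R$.

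If $x$ is consistent with all previous replies, the run with hidden value $x$ would have been identical so far. The answers of the earlier groups are then valid for $x$ too. This proves (∗).

Each group asks $\tilde O(1)$ questions. A group with $m'$ stages thus costs $\tilde O(km'+m)$ steps, and the total is $\tilde O(km)$.

*Part 1.* Run the slow search with a known value.

*Part 2.* Run the slow search while keeping an interval $(a,a')$, initially $(0,\infty)$. Reply to a comparison with $x$ as follows.

- If $x\le a$, reply $x^*>x$. If $x\ge a'$, reply $x^*<x$.
- Otherwise $R(x)$ is known by (∗). If $R(x)\ge j$, reply $x^*<x$ and set $a'=x$. If not, reply $x^*>x$ and set $a=x$.

Every point of the final nonempty interval is consistent with all replies. So $R$ is constant on it, with the value returned. If this value is at least $j$, then $\tau_j=a$. Otherwise $\tau_j=a'$.

*Part 3.* Run a binary search over $j$, computing each $\tau_j$ by part 2. After $O(\log q)$ comparisons, we know either $x^*$ itself or an interval $(\tau_j,\tau_{j+1})$ containing it. The answer is constant on such an interval, so part 1 completes the computation. ∎

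**Proof of Theorem 4.3.** Hang the tree from $o$, and let $k=\lceil q^{1/5}\rceil$.

*Pieces.* Initially, and after every $k^3$ moves, build a top tree with port $o$. Take its maximal members with at most $k^2$ edges. Each level has at most $q/k^2$ larger members, so we get $\tilde O(k^3)$ pieces. Their tables cost $\tilde O(qk^2)=\tilde O(k^7)$ steps.

Before a move that hangs $v$ from $u$, make $u,v,\bar v$ ports, and make the edge $\bar vv$ a piece of its own. To make a node a port, cut its piece at that node and at the point where it attaches to the path between the old ports. Group the side branches at each cut node or old port into one one-port piece. A move thus creates $O(1)$ pieces, whose tables cost $\tilde O(k^4)$ steps.

*Small branches.* After every $k$ moves, and initially, mark exactly the pieces whose branch has more than $q/k$ edges. The marked pieces form a tree with at most $k$ leaves. Compute a one-port table for each maximal unmarked branch by Lemma 3.8, in $\tilde O(q)$ steps in total.

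At each move, before rehanging $v$, also mark the new pieces, the edge $\bar vv$, the piece with bottom $u$, and all pieces above these. Only $O(1)$ maximal unmarked branches are affected. They break into unmarked branches of total size $O(q/k)$, whose tables we compute in $\tilde O(k^4)$ steps.

After rehanging, the marked pieces still form a tree containing $o$, which has gained $O(1)$ leaves. Hence it always splits, at its branching nodes, into $O(k)$ chains. We insert each maximal unmarked branch as a one-port stage in a chain that contains its port. There are $\tilde O(k^3)$ stages in total.

*Computing the cost.* We solve problem (B) with $\rho=o$, resolving the chains from the bottom up. A resolved chain has a convex quadratic that represents the chain and everything below it, with the right value and derivative at $y^*$. An unresolved chain is *active* if all chains below it are resolved.

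To an active chain, attach the sum of the quadratics of the chains directly below it. The restriction of $y^*$ satisfies its optimality conditions. So its function $G$ has the right value and derivative at $y^*$, and is a model for the chain together with everything below it. We run a binary search for its top value among the numbers $\tau_j$, with the current median as its guess. Comparisons with $\tau_j=\infty$ need no work.

Every unresolved chain that is not active has an active chain below it. Its stages use their true functions $\Phi_P$ as models, and resolved chains hanging from it use their quadratics. So Lemma 3.5 advances one of the binary searches, in $\tilde O(k^3)$ steps.

Suppose that a top value is known to lie in $[\tau_j,\tau_{j+1}]$. We resolve that chain with $G_x$, for an interior point $x$, or for the single point if the ends coincide. By continuity of $G$ and $G'$, this quadratic is right on the whole interval. The quadratic of the last chain gives $\min\Phi$, as in the proof of Lemma 3.7.

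There are $O(k\log q)$ passes. A chain with $m$ stages needs $O(\log q)$ guesses, each costing $\tilde O(km)$ by Lemma 4.2. So the cost is computed in $\tilde O(k^4)$ steps.

The two kinds of rebuilding add $\tilde O(k^7/k^3+q/k)=\tilde O(k^4)$ amortized steps per move. Since $k^4=O(q^{4/5})$ and $k^7=O(q^{7/5})$, the theorem follows. ∎

**Proof of Theorem 4.4.** Initially, and after every $\lceil\sqrt q\rceil$ moves, mark exactly $o$, $r$ and the nodes whose subtrees have more than $\sqrt q$ nodes. There are $O(h\sqrt q)$ of them.

At each marked node, greedily group the unmarked subtrees hanging from it into one-port pieces of at most $2\sqrt q$ edges. All but one piece per node have at least $\sqrt q$ edges. Their tables cost $\tilde O(q)$ steps. Each edge between marked nodes is a piece of its own.

A move that hangs $v$ from $u$ first marks $u$, $v$ and their ancestors. This breaks at most two one-port pieces into $O(h)$ pieces, whose tables cost $\tilde O(\sqrt q)$ steps. So there are always $O(h\sqrt q)$ pieces, nested to depth $O(h)$.

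Compute the cost as in Theorem 4.3, with each piece as a chain of one stage. This needs $\tilde O(h\sqrt q)$ inequalities from Lemma 3.5, and each guess costs $\tilde O(1)$ steps.

Instead of repeating the whole pass, store the brackets. At each node, keep the brackets of the pieces hanging from it in a balanced search tree, which supplies the minimum, maximum and sum. Also keep the sum of the resolved quadratics there. A bracket can then be recomputed in $\tilde O(1)$ steps.

Each inequality changes one guess or resolves one piece, so it invalidates only the $O(h)$ brackets on one path to the root. We recompute invalid brackets from the bottom up until the next inequality appears. The total is $\tilde O(h^2\sqrt q)$ steps per move. ∎

## D Proof of the lower bound in Section 5

**Proof of Theorem 5.1.** Let $A\in\{0,1\}^{n\times n}$, with $n$ large. For each arriving $x\in\{0,1\}^n$, we compute the integer vector $c=A^\top x$. For $t=0,\dots,n+1$, put

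$$
\Lambda=\sum_{l=1}^nl,\qquad \varphi_t=\sum_{l=1}^n(l-t)_+,\qquad z_t=\Lambda+t-\varphi_t,\qquad f_t=n(\Lambda-\varphi_t)+2z_t .
$$

*The base instance.* The root has $\hat F_r=1$. All other frequencies are given in units of $s=1/(6n^4)$. There are:

- a *hub*, which is a child of the root, with frequency $n\Lambda$;
- $2n$ *stars*, each with a center of frequency $\Lambda$ and leaves of frequencies $1,\dots,n$;
- $n+2$ single nodes called *probes*, with frequencies $f_0,\dots,f_{n+1}$.

In the tree $T(x,t)$, probe $t$ hangs from the hub. For each $i\le n$, star $i$ hangs from the hub if $x_i=1$, and star $n+i$ does so otherwise. All other stars and probes hang from the root. The tree has $q=\Theta(n^2)$ nodes and depth three.

In units of $s$, set $y=z_t$ at the hub. In each star below the hub, set $y=t$ at the center and $y=(t-l)_+$ at leaf $l$. Set $y=0$ elsewhere. Then (4) gives the following frequencies:

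- $n\Lambda+z_t$ at the hub;
- $\varphi_t$ at each center below the hub, and $(l-t)_+$ at its leaf $l$;
- $n(\Lambda-\varphi_t)+z_t\ge0$ at probe $t$;
- $F=\hat F$ elsewhere.

Hence $M=0$ at the hub and at all centers, and $M_v\ge0$ with $y_vM_v=0$ at all leaves and probes. Since $\Lambda\le n^2$, $z_t\le2n^2$ and $f_t\le3n^3$, the children of the root have total frequency at most $6n^4s=1$. So $M_r\ge0$, and the optimality conditions show that $F$ is the projection.

The residual $\hat F-F$ at leaf $l$ of a star is $s\min(l,t)$ if the star hangs from the hub, and $0$ otherwise. The value $B_t$ of $\frac12\mathcal C^2$ does not depend on $x$, and we compute it in advance.

*The perturbation.* Add $\delta A_{il}$ to the frequency of leaf $l$ of star $i$, for all $i,l\le n$, where $\delta=s/(8n^2)$. Half the squared distance to a closed convex set is a convex function, whose gradient is the residual and is 1-Lipschitz. So, for the perturbed data,

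$$
D_t:=\tfrac12\,\mathcal C(T(x,t))^2-B_t=\delta s\sum_{l=1}^nc_l\min(l,t)+e_t,\qquad 0\le e_t\le\tfrac12\delta^2n^2 .
$$

The expression $2\min(l,t)-\min(l,t-1)-\min(l,t+1)$ equals $1$ if $l=t$, and $0$ otherwise. Therefore, for $1\le t\le n$,

$$
\big|\,2D_t-D_{t-1}-D_{t+1}-\delta s\,c_t\,\big|\le\delta^2n^2=\delta s/8 .
$$

The reporting error $q^{-6}=O(n^{-12})$ is negligible next to $\delta s=1/(288n^{10})$. So rounding recovers every $c_t$.

Each vector takes $O(n)$ moves, first to place the stars and then to run through the probes. All intermediate trees have depth at most three. Altogether we make $N=O(n^2)$ moves, at a total cost of $O(q^{3/2-\varepsilon}+Nq^{1/2-\varepsilon})=O(n^{3-2\varepsilon})$ steps. ∎
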